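# Matrix Power Control in Rayleigh MIMO Networks: A Sharp Feasibility Threshold and a Complement Law

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask when the forward and backward optimality conditions of signal-to-interference-plus-noise-ratio (SINR)-guaranteed power minimization can be solved with filters of full rank $d$. We consider $n$ links, each confined to $d$ dimensions at one end and having $m\ge d$ antennas at the other. For full-rank direct channels, a solution exists exactly when every eigenmode of every link can meet its target, and it minimizes the power under this worst-stream requirement. For i.i.d. Rayleigh fading, a common target, fixed $n\ge3$, and $d\to\infty$ with $m/d\to\beta\in(1,n-1)$, we prove a sharp feasibility threshold at the target $(\beta-1)/(n-1-\beta)$. Scalar power control with white precoders cannot exceed $(\beta-1)/(n-\beta)$. We also prove an exact law for finite Rayleigh networks with $d\le m\le(n-1)d$. The feasibility probability with $m$ antennas and that with $nd-m$ antennas and reciprocal targets sum to one if and only if no integer $0<r<d$ satisfies $(n-2)r=m-d$. For single-antenna users, the identity extends to coordinated beamforming over two or more cells.**

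***Index Terms*—Multiple-input multiple-output (MIMO) network, power minimization, feasibility, matrix power control, free probability.**

## I. Introduction

For single-stream links, SINR-guaranteed power minimization (SGPM) is well understood when one end of each link is fixed. A distributed fixed-point iteration finds the minimum power whenever the targets are feasible [2], [3], and uplink-downlink duality transfers the solution to the downlink [4]–[6]. The joint design of precoders and combiners is NP-hard [7], and alternating methods are in general only known to reach stationary points [8].

Xiong, Kim, Love, and Perrins [1] studied multi-stream SGPM through a pair of forward and backward fixed-point conditions. They imposed filters of rank $d$ so that the $d$ streams can be separated. They then gave a sufficient condition for their scalar power allocation to be feasible, and evaluated its probability by simulation. However, feasibility of that allocation does not imply that the fixed-point conditions have a rank-$d$ solution. Such a solution needs all $d$ eigenmodes of a link to reach the target at once, which one power value per link cannot generally arrange. This leads to our question: *for which targets do the rank-$d$ conditions have a solution, and with what probability?*

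Exact large-system feasibility conditions go back to Tse and Hanly [9], and were extended to coordinated beamforming in [10], [11]. In those works each user has a scalar power and the number of users grows, so the optimal powers become deterministic. Here the number of links is fixed and the number of streams grows. The unknowns are covariance matrices that depend on the channel realization at leading order, so those analyses do not apply.

We answer the question for links that are confined to $d$ dimensions at one end. Theorem 1 identifies the rank-$d$ conditions with a matrix power control problem. Its proof adapts standard arguments [3]–[5] to the matrix order. The main results are the following two.

- **A sharp threshold (Theorem 2).** Let each receiver hear $D\ge2$ Rayleigh interferers of equal gain $g$. Let the target $\xi$ be common, put $\theta=g\xi/(1+g\xi)$, and let $d\to\infty$ with $m/d\to\beta>1$. A solution exists with high probability if $(D-1)\theta<\beta-1$, and fails to exist with high probability if the inequality is reversed. White precoders with scalar powers need $D\theta\le\beta-1$.
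- **A complement law (Theorem 3).** In a finite, fully connected Rayleigh network, the feasibility probabilities for $m$ and $nd-m$ antennas, with reciprocal targets and gains, sum to one outside an explicit list of dimensions. The identity fails for every entry of that list.

To our knowledge, neither result has appeared before. The first proof uses strong asymptotic freeness [12], [13]. It also uses the freeness of conjugates by distinct words in Haar unitaries, a device familiar from the theory of $R$-diagonal operators [14]. Affine fixed-point equations for free random variables are studied in [15], whereas our equation is nonlinear. The second proof passes to orthogonal complements, as in Gale duality [16] and in the complementarity of Wendel's probabilities [17]. Its dimension count is of the kind used for interference alignment [18].

Section II gives the model, and Section III treats the rank-$d$ conditions. Sections IV and V present the two main results. Section VI discusses practical aspects, and Section VII concludes.

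*Notation:* $A^*$ is the conjugate transpose, $\|A\|$ is the operator norm, and $\succeq$ is the positive semidefinite order. Inequalities and products involving tuples such as $S=(S_1,\dots,S_n)$ are read link by link. "With high probability" (w.h.p.) means with probability tending to one as $d\to\infty$.

## II. System Model and Preliminaries

### A. System Model

There are $n$ links. Transmitter $j$ has $d$ inputs and covariance $S_j\succeq0$, and receiver $k$ has $m\ge d$ antennas. The channel between them is $H_{kj}\in\mathbb C^{m\times d}$, and we write $H_k=[H_{k1},\dots,H_{kn}]$. Every $H_{kk}$ is assumed to have rank $d$.

*1) Forward Direction:* With noise power $\sigma^2>0$, define

$$Q_k^\circ(S)=\sum_{j\ne k}H_{kj}S_jH_{kj}^*,\qquad Q_k(S)=\sigma^2I+Q_k^\circ(S),\qquad J_k(S)=\big(H_{kk}^*Q_k(S)^{-1}H_{kk}\big)^{-1}.\tag{1}$$

The eigenvalues of $S_kJ_k(S)^{-1}$ are the SINRs of the $d$ decoupled eigenmodes of link $k$.

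*2) Backward Direction:* In the reciprocal network, node $k$ transmits with an $m\times m$ covariance $T_k\succeq0$. The interference-plus-noise covariance at its partner is

$$\widehat Q_k(T)=\sigma^2I+\sum_{j\ne k}H_{jk}^*T_jH_{jk}.\tag{2}$$

The network of [1] has $L$ cells, $K$ users per cell, $N$ antennas per base station (BS), and $M$ antennas per user. It takes the above form, with $n=LK$, in two cases.

- *Case 1.* The range of each precoder is a fixed $d$-dimensional subspace, and $m=M$. Suppose that $Kd\le N$ and that the subspaces at each BS are mutually orthogonal and independent of the channels. Then i.i.d. Rayleigh channels give i.i.d. Rayleigh matrices $H_{kj}$, for all $L$ and $K$.
- *Case 2.* Each user has $M=d$ antennas, and the filters are unrestricted. Here $m=N$, our forward direction is the uplink, and the links of one cell share the same $H_k$. For $K=1$, the $H_k$ are independent.

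### B. Matrix Interference Functions

Call $Z\in\mathbb C^{m\times d}$ *admissible* for link $k$ if $Z^*H_{kk}=I$. Put $Z_k=Q_k^{-1}H_{kk}J_k$. Every admissible $Z$ satisfies

$$Z^*Q_kZ=J_k+(Z-Z_k)^*Q_k(Z-Z_k).\tag{3}$$

Define the noise-free map by the decreasing limit $J_k^\circ(X)=\lim_{s\to\infty}J_k(sX)/s$. If $Q_k^\circ(X)$ is invertible, this is (1) with $\sigma=0$.

*Lemma 1:* The map $J_k$ is monotone and concave. The matrix $J_k^\circ(X)$ is the greatest lower bound of the matrices $Z^*Q_k^\circ(X)Z$ over admissible $Z$. In particular, $J_k^\circ$ is monotone, homogeneous, and determined by the row space of $H_k$. Moreover,

$$J_k(S)\succeq J_k^\circ(S)+J_k(0),\qquad J_k(0)\succ0.\tag{4}$$

*Proof:* By (3), $J_k$ is the minimum of monotone affine maps, which gives the first claim. Letting the noise vanish in (3) gives the second. Multiplying $H_k$ on the left by an invertible matrix does not change the set of matrices $Z^*Q_k^\circ Z$. Finally, (4) follows by bounding the two terms of $J_k=Z_k^*Q_k^\circ Z_k+\sigma^2Z_k^*Z_k$ separately. ∎

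### C. General Statement of the Problem

Let $\xi_k>0$ be the targets. Written in covariances, the conditions [1, Eqs. (9), (12)] are

$$\big(\xi_kQ_k(S)-H_{kk}S_kH_{kk}^*\big)T_k=0,\tag{5a}$$

$$\big(\xi_k\widehat Q_k(T)-H_{kk}^*T_kH_{kk}\big)S_k=0,\tag{5b}$$

for all $k$. In Case 1 they are restricted to the chosen subspaces. The two trace conditions of [1] follow from them. We seek solutions with $\operatorname{rank}S_k=\operatorname{rank}T_k=d$ for all $k$.

## III. Full-Rank Optimality Conditions

Consider the forward and backward *worst-stream* problems

$$\min_{S\succeq0}\ \sum_k\operatorname{tr}S_k\quad\text{subject to}\quad S_k\succeq\xi_kJ_k(S),\ \forall k,\tag{6}$$

$$\min_{T\succeq0}\ \sum_k\operatorname{tr}T_k\quad\text{subject to}\quad H_{kk}^*T_kH_{kk}\succeq\xi_k\widehat Q_k(T),\ \forall k.\tag{7}$$

Each requires $d$ eigenmodes of link $k$ to have SINR at least $\xi_k$. Put $F(S)=\xi J(S)$ and $S^{(t)}=F^t(0)$. This is the matrix form of the recursion in [2], [3].

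*Theorem 1:* The following are equivalent:

1. Problem (6) is feasible.
2. Problem (7) is feasible.
3. The conditions (5) have a rank-$d$ solution.
4. The sequence $S^{(t)}$ is bounded.

When they hold, the rank-$d$ solution $(S^\star,T^\star)$ is unique and solves (6) and (7), whose values are equal. Also, $S^\star=F(S^\star)$, and $S^\star\preceq S$ for every $S$ feasible in (6). If $S^\star\preceq CF(0)$ and $0\preceq S\preceq(1+b)S^\star$ with $b\ge0$, then

$$(1-q^t)S^\star\preceq F^t(S)\preceq(1+bq^t)S^\star,\qquad q=1-1/C.\tag{8}$$

*Proof:* See Appendix A.

We call the targets *feasible* when these statements hold.

*Remark 1:* For $d\ge2$, the rank-$d$ solution need not minimize the power under the trace-ratio SINR of [1]. A single link with $H_{11}=I$ has $\operatorname{tr}S^\star=d\xi\sigma^2$. The trace-ratio constraint can be met with power arbitrarily close to $\xi\sigma^2$, using filters that are nearly of rank one. The problems that (5) solves at rank $d$ are (6) and (7).

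The following certificates are used in both main proofs.

*Lemma 2:*

(a) The targets are feasible if and only if some $X\succ0$ satisfies $X\succ\xi J^\circ(X)$.

(b) They are infeasible if some nonzero $X\succeq0$ satisfies $X\preceq\xi J^\circ(X)$.

(c) If $C\ge1$, $t\ge C\ln(2C)$, and $S^{(t+1)}\preceq CF(0)$, then $2S^{(t)}$ is feasible in (6).

*Proof:* See Appendix A.

## IV. Sharp Feasibility Threshold

Fix $n$, and let each receiver hear exactly $D\ge2$ other transmitters, in an arbitrary fixed pattern. Direct channels have $\mathcal{CN}(0,1)$ entries, and the interfering channels have $\mathcal{CN}(0,g)$ entries with $g>0$. All entries are independent, and the remaining channels are zero. For a common target $\xi$, define

$$\theta=\frac{g\xi}{1+g\xi},\qquad\Delta=\beta-1-(D-1)\theta.\tag{9}$$

*Theorem 2:* In this model, let $d\to\infty$ and $m/d\to\beta\in(1,\infty)$.

(a) If $\Delta<0$, then w.h.p. the target is infeasible, whatever the available power.

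(b) If $\Delta>0$, then w.h.p. the target is feasible. Each $\operatorname{tr}S_k^\star$ converges in probability to a constant $P_\infty$ with

$$\frac{\sigma^2\xi}{\Delta}\le P_\infty\le\kappa\,\frac{\sigma^2\xi}{\Delta},\qquad\kappa=2(2+2g\xi)^{\lceil\log_2(2+2g\xi)\rceil}.\tag{10}$$

*Proof:* See Appendix C.

For $1<\beta<D$, the threshold is therefore

$$\xi_c=\frac{\beta-1}{g\,(D-\beta)},\tag{11}$$

and $P_\infty$ grows like $1/(\xi_c-\xi)$, up to constant factors, as $\xi\uparrow\xi_c$. For $\beta\ge D$, every fixed target is feasible w.h.p.

*Remark 2:* Let $1<\beta<D$, and suppose that scalar covariances $S_k=p_kI$ are feasible. At a link with the smallest $p_k$, we must have $\xi J_k^\circ(I)\preceq I$. Taking a Schur complement shows that $\operatorname{tr}J_k^\circ(I)$ has the law of $g\operatorname{tr}\big(Y(H_{kk}^*H_{kk})^{-1}\big)$. Here $Y$ is an independent $d\times d$ Wishart matrix with $Dd-m+d$ degrees of freedom. Hence $d^{-1}\operatorname{tr}J_k^\circ(I)\to g(D+1-\beta)/(\beta-1)$, and scalar powers fail w.h.p. when $D\theta>\beta-1$. Relative to this bound, matrix power control removes exactly one interferer from the load.

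The proof of Theorem 2 rests on two lemmas. Replacing $S$ by $gdS/\sigma^2$ and $\xi$ by $g\xi$ reduces the model to one with $\sigma=1$ and all nonzero channel entries of variance $1/d$. We use this *normalized model* in the rest of this section and in Appendices B and C.

The main difficulty is that the covariances $S_j^{(t)}$ heard by receiver $k$ depend on its own channels, through the loops of the network. The first lemma removes this dependence. The *tree network* of depth $t$ is a $D$-ary tree in which each vertex hears its children through its own independent channels. The leaves have covariance zero, and every other vertex applies the update $F$ once.

*Lemma 3:* For each $t$, there is a compactly supported probability measure $\nu_t$ with the following property. For every $k$, the empirical eigenvalue distribution of $S_k^{(t)}$ converges weakly to $\nu_t$, and its spectrum converges to $\operatorname{supp}\nu_t$ in Hausdorff distance, both in probability. The same holds for the root covariance of the tree network of depth $t$.

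For $u>0$, define

$$\eta_t(u)=\int\frac{\lambda}{\lambda+u}\,d\nu_t(\lambda),\qquad\varphi_t(u)=1-\beta+\frac1u+D\eta_t(u).$$

*Lemma 4:* For all $u>0$ and $0<y<1$,

$$\eta_{t+1}\Big(\xi u\,\frac{1-y}{y}\Big)\le y\iff\varphi_t(u)\le y.\tag{12}$$

*Proof of Lemmas 3 and 4:* See Appendix B.

At $y=\theta$, the two sides of (12) are evaluated at the same point $u$. The functional recursion then closes on a single number, and this is why the threshold has a closed form.

## V. Complement Law

We now turn to finite networks with $d\le m\le(n-1)d$. Assume that each $H_k$ still has rank $m$ when its block $H_{kk}$ is deleted. A *complement* of the network has matrices $\widetilde H_k\in\mathbb C^{(nd-m)\times nd}$ with $\operatorname{range}(\widetilde H_k^*)=\ker H_k$.

*Lemma 5:* The complement satisfies the same rank assumptions. For every $X\succ0$,

$$\widetilde J_k^\circ(X^{-1})=J_k^\circ(X)^{-1}.\tag{13}$$

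*Proof:* The block $H_{kk}$ has rank $d$ exactly when $\ker H_k$ contains no nonzero vector supported on block $k$. The other rank assumption says the same of $(\ker H_k)^\perp$. Complementation exchanges these two statements.

View $X$ as a block diagonal matrix. The subspaces $X^{1/2}\operatorname{range}(H_k^*)$ and $X^{-1/2}\ker H_k$ are orthogonal complements, so their projectors sum to $I$. By the matrix inversion lemma, the $k$th diagonal blocks of these projectors are $\Gamma(I+\Gamma)^{-1}$ and $\widetilde\Gamma(I+\widetilde\Gamma)^{-1}$, where

$$\Gamma=X_k^{1/2}J_k^\circ(X)^{-1}X_k^{1/2},\qquad\widetilde\Gamma=X_k^{-1/2}\widetilde J_k^\circ(X^{-1})^{-1}X_k^{-1/2}.$$

Thus $\widetilde\Gamma=\Gamma^{-1}$, which is (13). ∎

Let $P_f(m,\xi,g)$ be the feasibility probability when $H_{kj}$ has independent $\mathcal{CN}(0,g_{kj})$ entries, with all $g_{kj}>0$. The targets may differ between links, and reciprocals are taken entrywise.

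*Theorem 3:* Let $n\ge2$ and $d\le m\le(n-1)d$.

(a) If the $H_{kj}$ are independent, then

$$P_f(m,\xi,g)+P_f(nd-m,1/\xi,1/g)\le1.\tag{14}$$

Equality holds if and only if no integer $r$ with $0<r<d$ satisfies $(n-2)r=m-d$.

(b) Let $d=1$, and let the links form $L\ge2$ cells. Suppose that the links of a cell share one matrix $H_k$ and that different cells are independent. Then (14) holds with equality.

*Proof:* See Appendix D.

*Corollary 1:* Let all gains and all targets equal one.

(a) For independent channels with $n\ge3$ and $m=nd/2$, the feasibility probability is exactly $1/2$ if $d$ is odd. It is strictly less than $1/2$ if $d$ is even.

(b) Consider coordinated downlink beamforming [6] with $L\ge2$ cells, $K$ single-antenna users per cell, and $N=LK/2$ antennas per BS. The target 0 dB is feasible with probability exactly $1/2$.

*Proof:* The two terms of (14) coincide. In (a), the equation $(n-2)r=m-d$ reads $r=d/2$. In (b), Theorem 1 identifies downlink feasibility with uplink feasibility. ∎

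As a consistency check, put $D=n-1$ in (11). Replacing $\beta$ by $n-\beta$ and $g$ by $1/g$ turns $\xi_c$ into $1/\xi_c$, as Theorem 3 suggests.

## VI. Practical Aspects

### A. Distributed Operation

Receiver $k$ can compute $F_k(S)$ from its direct channel and its interference covariance, so local channel state information suffices. It feeds back one $d\times d$ Hermitian matrix per iteration, in place of the scalar used in [1]. Below the threshold, Appendix C shows that the constant $C$ in (8) is w.h.p. bounded independently of $d$. The number of iterations needed for a given relative accuracy is then also bounded independently of $d$.

### B. Choice of Targets

In Case 1 with i.i.d. channels, $D=LK-1$ and $g=1$. For $d<M<(LK-1)d$, the large-system threshold is

$$\xi_c=\frac{M-d}{(LK-1)d-M}.$$

It depends only on the system dimensions. For example, $LK=6$ and $M/d=4$ give $\xi_c=3$, whereas white precoders with scalar powers are limited to at most $1.5$.

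## VII. Conclusions

For links confined to $d$ dimensions at one end, the rank-$d$ optimality conditions of SGPM describe a matrix power control problem. We found its sharp large-system feasibility threshold in Rayleigh networks with equally many interferers of equal gain per receiver. We also determined exactly when the finite-size complement law holds for independent Rayleigh channels. Two cases of the threshold remain open: that in which both filter subspaces are optimized, and Case 2 with several users per cell.

## Appendix A: Proofs of Theorem 1 and Lemma 2

*1) The forward fixed point:* By monotonicity, $S^{(t)}$ increases and lies below every feasible point of (6). If it is bounded, its limit $S^\star$ is a fixed point of $F$, and hence the least feasible point. So statements 1 and 4 are equivalent.

Concavity gives, for $0\le\epsilon\le1$ and $b\ge0$,

$$F((1-\epsilon)S)\succeq(1-\epsilon)F(S)+\epsilon F(0),\qquad F((1+b)S)\preceq(1+b)F(S)-bF(0).\tag{15}$$

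Applying (15) repeatedly at $S^\star$, with $F(0)\succeq S^\star/C$, gives (8). In particular, the fixed point is unique.

*2) The rank-$d$ conditions:* Suppose that (5a) holds, and let the $d$ columns of $U$ be a basis of the range of $T_k$. Then

$$\xi_kU=Q_k^{-1}H_{kk}S_kH_{kk}^*U.$$

Hence $H_{kk}^*U$ is invertible, and $T_k=Z_kY_kZ_k^*$ for some $Y_k\succ0$. Multiplying the display by $H_{kk}^*$ gives $S_k=\xi_kJ_k(S)$, so $S=S^\star$. Conversely, $S^\star$ and any $T$ of this form satisfy (5a).

Since $S_k^\star$ is invertible, (5b) becomes $Y=\xi\sigma^2I+\Phi^\dagger(Y)$. Here $\Phi^\dagger$ is the adjoint of

$$\Phi(X)_k=\xi_kZ_k^*Q_k^\circ(X)Z_k$$

for the inner product $\sum_k\operatorname{tr}(X_kY_k)/\xi_k$. The map $\Phi$ is linear and positive, and

$$S^\star=\Phi(S^\star)+\xi\sigma^2Z^*Z\succ\Phi(S^\star).$$

Its spectral radius is therefore less than one. So $Y$ exists, is unique, and is positive definite. This proves the equivalence of statements 1 and 3, together with uniqueness. Pairing the equation for $Y$ with $S^\star$, and the equation for $S^\star$ with $Y$, gives $\sum_k\operatorname{tr}S_k^\star=\sum_k\operatorname{tr}T_k^\star$.

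*3) The backward problem:* The matrices $T^\star$ satisfy the constraints of (7) with equality. Now let $T$ be feasible in (7), and let $0\preceq S\preceq F(S)$. Since $H_{kk}J_kH_{kk}^*\preceq Q_k$, we have $H_{kk}S_kH_{kk}^*\preceq\xi_kQ_k(S)$. Therefore

$$\sigma^2\sum_k\operatorname{tr}S_k\le\sum_k\operatorname{tr}\Big[T_k\Big(\frac{H_{kk}S_kH_{kk}^*}{\xi_k}-Q_k^\circ(S)\Big)\Big]\le\sigma^2\sum_k\operatorname{tr}T_k.$$

Taking $S=S^{(t)}$ shows that statement 2 implies statement 4. Taking $S=S^\star$ shows that $T^\star$ is optimal. ∎

*4) Proof of Lemma 2:* For (a), feasibility and (4) show that $X=S^\star$ works. Conversely, given $X$, the tuple $sX$ is feasible for large $s$.

For (b), suppose that $S^\star$ exists, and let $s$ be maximal with $sX\preceq S^\star$. By (4), $S^\star\succeq s\xi J^\circ(X)+F(0)\succ sX$, which contradicts maximality.

For (c), put $q=1-1/C$. Induction with the first inequality of (15) gives $S^{(i)}\succeq(1-q^i)S^{(i+1)}$ for $i\le t$. Since $q^t\le1/(2C)$, the second inequality gives

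$$F(2S^{(t)})\preceq2S^{(t+1)}-F(0)\preceq2\Big(1-\frac1{2C}\Big)S^{(t+1)}\preceq2S^{(t)}.\qquad∎$$

## Appendix B: Proofs of Lemmas 3 and 4

We use three published results.

- *Extreme singular values* [19]. Consider a matrix with i.i.d. $\mathcal{CN}(0,1/d)$ entries and dimensions asymptotic to $ad$ and $bd$. Its extreme singular values converge to $|\sqrt a-\sqrt b|$ and $\sqrt a+\sqrt b$.
- *Strong asymptotic freeness* [12], [13, Thm. 1.4]. A family of matrices *converges strongly* if the normalized trace and the norm of every $*$-polynomial converge to those of a family in a $C^*$-algebra with a faithful trace. Strong convergence persists when independent GUE matrices or Haar unitaries are adjoined. The new limits are free from each other and from the old family. For Hermitian matrices, strong convergence implies both kinds of convergence in Lemma 3 [13, Prop. 2.1].
- *MMSE receivers* [9], [20]. Let streams with independent $m$-dimensional $\mathcal{CN}(0,I/d)$ signatures be received in unit noise, with $m/d\to\beta$. Let their powers be bounded and independent of the signatures, and let their counting measure divided by $d$ converge to $\mu$. The minimum mean square error (MMSE) receiver gives a stream of power $x$ an SINR that converges in probability to $x/w$. Here $w$ is the unique positive root of $1/w+\int\frac{\lambda}{\lambda+w}\,d\mu(\lambda)=\beta$.

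*1) Proof of Lemma 3:* List the nonzero channels at receiver $k$ as $G_0=H_{kk},G_1,\dots,G_D$. Let $W_k=(G_a^*G_b)_{0\le a,b\le D}$, an array of $d\times d$ matrices. Then

$$F_k(S)=f(W_k;S_{j_1},\dots,S_{j_D}),$$

where $j_1,\dots,j_D$ are the interferers of link $k$ and the function $f$ is the same for all links.

Suppose that the arguments of $f$ and $(G_0^*G_0)^{-1}$ are bounded in norm. Then $f$ is a uniform limit of noncommutative polynomials that do not depend on $d$. To see this, approximate both inverses in (1) by polynomials, and note that $G_0^*p(Q_k)G_0$ is a polynomial in the arguments of $f$. The required bounds hold w.h.p. at each fixed depth, by [19] and $\beta>1$. So $f$ preserves strong convergence. It also commutes with simultaneous unitary conjugation of its arguments.

Replace each $H_{kk}$ by $H_{kk}\Theta_k$, where the $\Theta_k$ are independent $d\times d$ Haar unitaries. The law of the network does not change. With $W_k$ still formed from the unrotated channels, the recursion becomes

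$$S_k^{(t+1)}=\Theta_k^*\,f\big(W_k;S_{j_1}^{(t)},\dots,S_{j_D}^{(t)}\big)\,\Theta_k.$$

Fix $k_0$. Consider the walks $\pi=(k_0,\dots,k_s)$ with $s\le t$ in which each $k_{i+1}$ is an interferer of $k_i$. They are the vertices of a $D$-ary tree. Put

$$\Theta_\pi=\Theta_{k_s}\cdots\Theta_{k_0},\qquad W_\pi=\Theta_\pi^*W_{k_s}\Theta_\pi,\qquad S_\pi=\Theta_{\pi'}^*S_{k_s}^{(t-s)}\Theta_{\pi'}.$$

Here $\pi'$ is $\pi$ without its last entry, and the empty product is $I$. For $s<t$ we get

$$S_\pi=f(W_\pi;S_{\pi j_1},\dots,S_{\pi j_D}),$$

while $S_\pi=0$ for $s=t$. Thus $S_{k_0}^{(t)}$ is the root value of the tree recursion with data $(W_\pi)$.

Each channel matrix consists of the first $d$ columns of an $m\times m$ Gaussian matrix, which is a linear combination of two GUE matrices. Apply [12] with the projector onto the first $d$ coordinates, and compress by this projector. It follows that the arrays $W_k$ converge strongly and jointly. Let $\mathcal B$ be the algebra generated by their limits. By [13], the $\Theta_k$ converge jointly with them to free Haar unitaries $u_k$ that are free from $\mathcal B$.

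Distinct walks give distinct words $u_\pi$ in the free group, and so the algebras $u_\pi^*\mathcal Bu_\pi$ are free. Indeed, in an alternating product of centered elements of these algebras, consecutive centered elements of $\mathcal B$ are separated by a nontrivial word. Such a word has trace zero, so the product has trace zero. Hence $(W_\pi)$ converges strongly to a free family of identically distributed arrays.

In the tree network, the arrays are independent and have the same law as $W_k$. This law is invariant under simultaneous unitary conjugation, so we may conjugate each array by its own Haar unitary. The same argument shows that these arrays converge strongly to a free family with the same marginals. The joint distributions of the two limits agree. Since the traces are faithful, the norms agree as well. Applying the same tree recursion to both families proves the lemma. ∎

*2) Proof of Lemma 4:* Work at the root of the tree network of depth $t+1$. Its channels are independent of the covariances of its children. By unitary invariance, we may take those covariances to be diagonal.

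Give the root the trial covariance $xI$. The MMSE result applies with $\mu=\delta_x+D\nu_t$, so $w$ solves

$$\frac1w+\frac{x}{x+w}+D\eta_t(w)=\beta.\tag{16}$$

The average MMSE of the root's $d$ streams therefore tends to $w/(x+w)$. This average equals

$$d^{-1}\operatorname{tr}J(J+xI)^{-1},$$

and the updated root covariance is $\xi J$. Hence $\eta_{t+1}(\xi x)=w/(x+w)$.

Now take $x=u(1-y)/y$. Then $w/(x+w)\le y$ if and only if $w\le u$. The left side of (16) decreases in $w$, so this is equivalent to $1/u+1-y+D\eta_t(u)\le\beta$. This is (12). ∎

## Appendix C: Proof of Theorem 2

In the normalized model, $\theta=\xi/(1+\xi)$. Since $S^{(t)}$ increases, the measures $\nu_t$ increase stochastically to a probability measure $\nu$ on $[0,\infty]$. It has no mass near zero, because $F_k(0)=\xi(H_{kk}^*H_{kk})^{-1}$ is bounded below w.h.p.

Let $\eta$ and $\varphi$ be the increasing limits of $\eta_t$ and $\varphi_t$. The function $\eta$ is continuous and nonincreasing, with $\eta(0+)=1$ and $\eta(\infty)=\rho$, where $\rho=\nu(\{\infty\})$. Requiring each side of (12) for all $t$ gives

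$$\eta\Big(\xi u\,\frac{1-y}{y}\Big)\le y\iff\varphi(u)\le y.\tag{17}$$

Taking $y=\theta$ shows that

$$\eta(u)=\theta\ \Longrightarrow\ 1/u\le\Delta.\tag{18}$$

*1) Infeasibility for $\Delta<0$:* By (18), $\eta$ never equals $\theta$, so $\rho\ge\theta$. Then $(D-1)\rho>\beta-1$, that is, $1-\beta+D\rho>\rho$.

Suppose that $\rho<1$, and choose $y$ with $\rho<y<\min\{1,1-\beta+D\rho\}$. The left side of (17) holds for large $u$, while the right side never holds. Hence $\rho=1$.

The condition $\Delta<0$ forces $\beta<D$, so we can fix $\beta'\in(\beta,D)$. Let $\Lambda>0$ be arbitrary. For large $t$, the children of the tree's root together have w.h.p. at least $\beta'd$ eigenvalues above $\Lambda$. The corresponding signatures form a Gaussian matrix. By [19], w.h.p.

$$Q\succeq\tfrac12\Lambda\big(\sqrt{\beta'}-\sqrt\beta\big)^2I.$$

Since $J\succeq\lambda_{\min}(Q)\|G_0\|^{-2}I$, it follows that $\min\operatorname{supp}\nu_t\to\infty$.

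Return to the actual network, and fix $\epsilon>0$. By Lemma 3, for a sufficiently large fixed $t$, all $S_j^{(t)}$ exceed any prescribed multiple of $I$ w.h.p. By [19] and $D>\beta$, we can therefore arrange $Q_k^\circ(S^{(t)})\succeq I/\epsilon$ for all $k$. Then $Q_k\preceq(1+\epsilon)Q_k^\circ$, and

$$S^{(t)}\preceq S^{(t+1)}\preceq(1+\epsilon)\xi J^\circ(S^{(t)}).$$

By Lemma 2(b), the target $(1+\epsilon)\xi$ is infeasible w.h.p. Applying this to a slightly smaller target, for which $\Delta$ is still negative, proves part (a).

*2) Feasibility for $\Delta>0$:* Put $u_0=1/\Delta$. If $\eta_t(u_0)\le\theta$, then $\varphi_t(u_0)\le\theta$, and (12) gives $\eta_{t+1}(u_0)\le\theta$. Since $\eta_0=0$, we obtain $\rho\le\eta(u_0)\le\theta$. Thus $1-\beta+D\rho<\rho$.

Suppose that $\rho>0$, and choose $y$ with $\max\{0,1-\beta+D\rho\}<y<\rho$. The right side of (17) holds for large $u$, while the left side never holds. Hence $\rho=0$.

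Choose $\Lambda$ with $D\nu([\Lambda,\infty])<(\beta-1)/2$. For every fixed $t$, the children of the tree's root together have w.h.p. at most $(\beta-1)d/2$ eigenvalues above $\Lambda$. Hence $Q\preceq C_1I+B$, where $C_1$ does not depend on $t$, and $B\succeq0$ has rank at most $(\beta-1)d/2$.

Let $\Pi$ be the projector onto $\ker B$. It is independent of $G_0$, it has rank at least $((\beta+1)/2-o(1))d$, and $Q^{-1}\succeq\Pi/C_1$. By [19], $G_0^*\Pi G_0$ is bounded below by a positive constant w.h.p. So the supports of all $\nu_t$ lie in one bounded interval.

Return to the actual network. By Lemma 3 and the lower bound on $F(0)$, there is a constant $C\ge1$ such that $S^{(t+1)}\preceq CF(0)$ w.h.p. for each fixed $t$. Take $t\ge C\ln(2C)$. Lemma 2(c) then proves feasibility, and gives $S^\star\preceq2CF(0)$.

By (8), $S^{(t)}$ approaches $S^\star$ at a geometric rate that does not depend on $d$. Consequently, $d^{-1}\operatorname{tr}S_k^\star$ converges in probability to $\bar\lambda=\int\lambda\,d\nu$.

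*3) Bounds on the power:* The function $\eta$ now decreases strictly from one to zero. By (18) and $\eta(u_0)\le\theta$, we have $\eta(u_0)=\theta$. Jensen's inequality gives $\theta\le\bar\lambda/(\bar\lambda+u_0)$, so $\bar\lambda\ge\xi/\Delta$.

For the upper bound, (17) and continuity show that, whenever $0<\varphi(u)<1$,

$$\eta\Big(\xi u\,\frac{1-\varphi(u)}{\varphi(u)}\Big)=\varphi(u).$$

Put $p=\lambda/(\lambda+u_0)$ and $a=-u_0\eta'(u_0)=\int p(1-p)\,d\nu>0$. Differentiating the display at $u_0$ yields

$$\frac1a=\frac1{\Delta+Da}+\frac1{\theta(1-\theta)}.$$

Since $D\ge2$, this implies $a\ge\theta(1-\theta)/2$. Hence

$$\eta(2u_0)=\int\frac p{2-p}\,d\nu\le\theta-\frac a2\le\theta-\frac{\theta(1-\theta)}4.$$

Suppose that $u\ge u_0$ and $\eta(u)\le\theta-e$ with $e>0$. Then $\varphi(u)\le\theta-2e$. Apply (17) with $y=\theta-\min\{2e,\theta/2\}$. This gives a point $u'\in[u,(2+2\xi)u]$ with

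$$\eta(u')\le\theta-\min\{2e,\theta/2\}.$$

Start at $2u_0$ and repeat this step $\lceil\log_2(2+2\xi)\rceil$ times. We reach a point $u\in[u_0,\kappa u_0]$ with $\eta(u)\le\theta/2$, and hence $\varphi(u)\le0$.

Now (17) applies for every $y\in(0,1)$. It gives $v\eta(v)\le\xi u$ at $v=\xi u(1-y)/y$. Letting $y\to0$ yields $\bar\lambda\le\xi u\le\kappa\xi/\Delta$. Undoing the normalization proves (10). ∎

## Appendix D: Proof of Theorem 3

The rank assumptions of Section V hold almost surely. The orthogonal complement of a uniformly distributed subspace is uniformly distributed, and scaling the columns of $H_k$ scales those of $\widetilde H_k$ inversely. So the row spaces of the complement have the law of the model with $nd-m$ antennas and gains $1/g$. By Lemmas 1 and 2(a), feasibility depends only on these row spaces.

*1) The inequality:* By Lemmas 2(a) and 5, the targets $1/\xi$ are feasible in the complement exactly when

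$$X\prec\xi J^\circ(X)\quad\text{for some }X\succ0.\tag{19}$$

In that case $\xi$ is infeasible in the original network, by Lemma 2(b). This proves (14).

*2) A limiting covariance:* Apply Lemma 2(a) and (b) with $X=I$, and note that the condition in (a) is open. It follows that the set of $c>0$ for which $c\xi$ is feasible is an interval $(0,c_*)$, with $0<c_*<\infty$.

The corresponding fixed points increase with $c$. They are unbounded as $c\uparrow c_*$, since otherwise $c_*$ would be feasible. Divide them by their norms. We obtain tuples $X^c$ that satisfy $X^c=c\xi J(X^c)$ with a noise power $\sigma_c^2\to0$. Along a subsequence, $X^c\to X\ne0$. If $X\succ0$, continuity gives

$$X=c_*\xi J^\circ(X).\tag{20}$$

Suppose instead that $X$ is singular. Put $\mathcal W_k=\operatorname{range}X_k$, $r_k=\dim\mathcal W_k$, $\mathcal W=\bigoplus_k\mathcal W_k$, and $R=\sum_kr_k$. Then $0<R<nd$. With $\mathcal N_k=\ker H_k$, define

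$$a_k=\dim(\mathcal N_k\cap\mathcal W),\qquad b_k=\dim(\mathcal N_k^\perp\cap\mathcal W^\perp).$$

We claim that

$$a_k\ge r_k,\qquad b_k\ge d-r_k,\qquad a_k-b_k=R-m.\tag{21}$$

The equality follows by computing $\dim(\mathcal N_k+\mathcal W)$ in two ways. In the next two paragraphs, $Q_k$ and $Z_k$ are evaluated at $X^c$ with noise power $\sigma_c^2$.

For the bound on $a_k$, fix $z\in\mathbb C^d$ and put $p=Q_k^{-1}H_{kk}X_k^cz$. The quantity $p^*Q_kp=c\xi_kz^*X_k^cz$ is bounded. Hence $\sigma_c^2p\to0$, and $(X_j^c)^{1/2}H_{kj}^*p$ is bounded for $j\ne k$. Define $v$ by

$$v_k=X_k^cz,\qquad v_j=-X_j^cH_{kj}^*p\quad(j\ne k).$$

Then $H_kv=\sigma_c^2p\to0$. A subsequence of $v$ converges to a vector of $\mathcal N_k\cap\mathcal W$ whose $k$th block is $X_kz$. As $z$ is arbitrary, $a_k\ge r_k$.

For the bound on $b_k$, take $z\in\ker X_k$ and put $v=H_k^*Z_kz\in\mathcal N_k^\perp$. Its $k$th block is $z$, so $\|v\|\ge\|z\|$. Since $X_k^c=c\xi_kZ_k^*Q_kZ_k$,

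$$v^*X^cv\le\Big(1+\frac1{c\xi_k}\Big)z^*X_k^cz=o(1)\|v\|^2.$$

This holds uniformly on a subspace of $\mathcal N_k^\perp$ of dimension $d-r_k$. By the min-max principle, the compression of $X$ to $\mathcal N_k^\perp$ has at least $d-r_k$ zero eigenvalues. This proves (21).

*3) Dimension count for independent channels:* Fix the integers $r_k$ and $a_k$. The choices of $\mathcal W$ form a variety of complex dimension $\sum_kr_k(d-r_k)$. For fixed $\mathcal W$, the condition $\dim(\mathcal N_k\cap\mathcal W)=a_k$ has codimension $a_kb_k$ in the Grassmannian. The $\mathcal N_k$ are independent and have densities. So, almost surely, every $\mathcal W$ satisfies

$$\sum_ka_kb_k\le\sum_kr_k(d-r_k).$$

Together with (21), this forces $a_kb_k=r_k(d-r_k)$ for each $k$. There are three possibilities:

- If $r_k=0$, then $a_k=0$ and $R-m\le-d$.
- If $r_k=d$, then $b_k=0$ and $R-m\ge d$.
- If $0<r_k<d$, then $a_k=r_k$ and $b_k=d-r_k$, so $R-m=2r_k-d\in(-d,d)$.

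The number $R-m$ is common to all links, so all $r_k$ equal one value $r$. Since $0<R<nd$, we have $0<r<d$ and $(n-2)r=m-d$.

If no such $r$ exists, then (20) holds with $X\succ0$ almost surely. When $c_*>1$, the original network is feasible. When $c_*<1$, (19) holds and the complement is feasible. Finally, multiplying all direct channels by $s>0$ multiplies $c_*$ by $s^2$. Since the channels have a density, $\Pr(c_*=1)=0$. This proves equality in (14).

*4) Strict inequality when $r$ exists:* Select the last $d-r$ columns of $H_{kk}$ and the first $r$ columns of each $H_{kj}$ with $j\ne k$. These are $d+(n-2)r=m$ columns. Let $H^0$ be the array in which they form the identity matrix and all other columns vanish. Consider the equations

$$H_{kk}B_k+\sum_{j\ne k}H_{kj}B_jC_{kj}=0,\qquad B_k=\begin{bmatrix}I_r\\E_k\end{bmatrix},\tag{22}$$

in the unknowns $E_k\in\mathbb C^{(d-r)\times r}$ and $C_{kj}\in\mathbb C^{r\times r}$.

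At $H^0$, zero is a solution, and the Jacobian there is the identity up to the ordering of the unknowns. By the implicit function theorem, every $H$ close enough to $H^0$ has a solution with

$$\Big\|\sum_jC_{kj}^*C_{kj}\Big\|\le\xi_k\quad\text{for all }k.$$

Put $X_k=B_kB_k^*$. For admissible $Z$, (22) gives $B_k=-\sum_{j\ne k}Z^*H_{kj}B_jC_{kj}$, and so $X_k\preceq\xi_kZ^*Q_k^\circ(X)Z$. By Lemmas 1 and 2(b), every such network with full-rank direct channels is infeasible.

The complement of $H^0$ selects the remaining columns. After reversing the coordinates within each block, it has the same form with $d-r$ in place of $r$. Complements can be chosen continuously near $H^0$. Hence the network and its complement are both infeasible for almost every $H$ in a neighborhood of $H^0$. This event has positive probability, which completes part (a).

*5) Single-stream cells:* Almost surely, every $m\times m$ minor of every $H_k$ is nonzero. For $d=1$, $\mathcal W$ is a coordinate subspace, so $a_kb_k=0$ for all $k$. The case analysis of Step 3 then excludes a singular $X$, and (20) holds with $X\succ0$.

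It remains to prove $\Pr(c_*=1)=0$. Multiply all inter-cell channels by $s>0$, which keeps the minors nonzero. Since the channels have a density, it suffices to show that at most one $s$ gives $c_*=1$.

Suppose that $s<s'$ both do, with positive solutions $x$ and $x'$ of (20). Scale them so that $x'\ge x$, with equality at some link. Let $\mathcal I$ be the set of links in the cell of that link at which equality holds.

At this cell's BS, write the two noise-free received covariances in terms of the unscaled columns $h_j$:

$$A=\sum_jp_jh_jh_j^*,\qquad A'=\sum_jp_j'h_jh_j^*.$$

Then $p_j'=p_j$ on $\mathcal I$ and $p_j'>p_j$ elsewhere. Both sets of links are nonempty, because $L\ge2$. For $k\in\mathcal I$, (20) gives

$$p_kh_k^*A^{-1}h_k=\frac{\xi_k}{1+\xi_k}=p_kh_k^*A'^{-1}h_k.$$

Since $A^{-1}\succeq A'^{-1}$, we get $A^{-1}h_k=A'^{-1}h_k$, and so $(A'-A)A^{-1}h_k=0$. Hence $h_j^*A^{-1}h_k=0$ for all $j\notin\mathcal I$ and $k\in\mathcal I$.

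The spans of the two groups of columns are thus orthogonal for the inner product defined by $A^{-1}$, so their dimensions sum to at most $m$. But the minors are nonzero and $n>m$, so this sum is

$$\min\{m,|\mathcal I|\}+\min\{m,n-|\mathcal I|\}>m.$$

This contradiction proves part (b). ∎
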